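\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbf{F}}

\title{Cubic Lower Bounds for the Computation\\
of Determinants by Means of Minors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A straight-line program for the determinant of order $n$ needs at least $(n-1)n(2n-1)/6$ additions and subtractions if each of its intermediate results is a constant times a product of integer powers of minors. So in this class the methods of Gauss, Dodgson and Bareiss have exactly the least number of additions. If Grassmann--Pl\"ucker relations of any length may also be summed term by term, then $(n^3-n)/6$ additions are still necessary. In characteristic zero, a method that obtains each new minor from at most $h$ known ones, by any algebraic identities, needs at least $(n/h)^3$ steps.
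\end{abstract}

\section{Introduction}

In 1965 Klyuyev and Kokovkin-Shcherbak \cite{kks} showed that Gaussian elimination is optimal among the methods that operate on whole rows and columns. Four years later Strassen \cite{str} showed that without such a restriction even the exponent $3$ can be lowered. By a recent result of Villard \cite{vil}, the determinant over any commutative ring takes $O(n^\omega)$ operations, where $\omega>2$ is a feasible exponent of matrix multiplication.

For integral domains there is an older line of methods, due to Dodgson \cite{dod}, Bareiss \cite{bar} and Malaschonok \cite{mal91,mal97}. They pass from minors to other minors by determinantal identities, and this keeps the intermediate elements small and inside the domain. Along this line the number of multiplications and divisions fell from about $n^3$ to about $n^3/3$, while the number of additions stayed at about $n^3/3$. The recursive method of \cite{mal97} becomes subcubic only when it calls a fast matrix multiplication, and inside this call the factors are no longer minors.

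A matrix has exponentially many minors, with exponentially many identities between them. Is there a shorter way through them from the entries to the determinant? The theorem of \cite{kks} does not answer this, since already Dodgson's method treats each minor separately, with its own divisor. We prove cubic lower bounds for three classes of such methods. In all of them the choice and the order of the minors are free, and every result may be kept and used again.

Let $A=(a_{ij})$ be an $n\times m$ matrix of indeterminates over a field $\F$, where $m\ge n\ge2$. Let $\delta^k$ be its corner minor of order $k$. The case $m=n+1$ is that of a system of linear equations. A \emph{monomial} is a product of integer powers of minors of $A$, multiplied by a nonzero constant. We count subtractions as additions and put
$$\sigma(n)=\sum_{r=1}^{n-1}r^2=\frac{(n-1)n(2n-1)}6 .$$

A \emph{monomial method} is a straight-line program with the operations $+,-,\times,/$ that starts from the entries of $A$ and constants, and in which every nonzero result is a monomial. Examples are Gaussian elimination with any order of pivots and the condensations of Dodgson and Bareiss.

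\begin{theorem}\label{t1}
Over any field, a monomial method that computes $\delta^n$ makes at least $\sigma(n)$ additions, however many multiplications and divisions it makes. This bound is attained. The lower bound also holds for computing any monomial in which $\delta^n$ has a nonzero exponent, for instance one unknown of a system with $m=n+1$.
\end{theorem}

The method of \cite{mal97} uses long sums, whose partial sums need not be monomials. To describe them we write all minors in one form. Let $V$ be an $n\times(m+n)$ matrix of indeterminates. For a set $J$ of $n$ columns, the \emph{bracket} $[J]$ is the determinant of the submatrix $V_J$. Put
$$T=\{1,\dots,n\},\qquad O=\{m+1,\dots,m+n\},$$
and identify $(A,I_n)$ with $V_O^{-1}V$. The minors of $A$ are then the quotients $\pm[J]/[O]$, and $\delta^n=[T]/[O]$. For $|K|=n-1$ and $|L|=n+1$ we have the Grassmann--Pl\"ucker relation
\begin{equation}\label{gp}
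\sum_{j\in L\setminus K}\pm[K+j]\,[L-j]=0 ,
\end{equation}
where $K+j=K\cup\{j\}$ and $L-j=L\setminus\{j\}$. Let it have $t\ge3$ terms, and multiply it by a constant times a product of powers of brackets. If $t-1$ of the resulting terms are known, we can add them and obtain the remaining one, up to sign. We call this a \emph{summation} and count it as $t-2$ additions. A \emph{Pl\"ucker method} may use summations as well as all operations of a monomial method.

\begin{theorem}\label{t2}
Over any field, a Pl\"ucker method that computes $\delta^n$ makes at least $(n^3-n)/6$ additions.
\end{theorem}

In the third class the identities are arbitrary and only their size is restricted. A \emph{condensation of width} $h\ge2$ is a sequence of minors of $A$, each of them algebraic over the field generated over $\F$ by at most $h$ entries or earlier minors. Each minor counts as one step, in whatever way it is evaluated.

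\begin{theorem}\label{t3}
In characteristic zero, a condensation of width $h$ that reaches $\delta^n$ has at least $(n/h)^3$ steps.
\end{theorem}

The closest earlier result known to us is that of \cite{kks}. It restricts the shape of the computation, whereas we restrict the values. It also counts multiplications, which we do not. Distances measured in three-term relations have been studied for weakly separated collections \cite{fg}, where one such collection is kept at a time.

Several of our tools are known. The passage to lowest-order terms is standard in algebraic complexity \cite{bcs}. Over $\mathbb C$, Lemma~\ref{unit} corresponds to Feler's description \cite{fel} of the functions on generic configurations that omit two values. The criterion (\ref{hall}) belongs to the theory of discriminantal arrangements \cite{ath}. We prove both in the form that we need. We also use Gerstenhaber's theorem on nilpotent matrices \cite{ger}.

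\section{Reduction to Linear Forms}

For each $r=1,\dots,n-1$ we follow a given method near the matrices whose corner block of order $n$ has corank $r$. There the entries of $A$ are known to lowest order, while the lowest term of $\delta^n$ is the determinant of an unknown $r\times r$ matrix $N$. The method learns something about $N$ only when lowest terms cancel in a sum. Each cancellation gives one linear form in $N$, and one addition can cancel for only one value of $r$.

We divide this argument into four steps. The lemmas are proved in the next section.

\subsection{The first step: sums of monomials}

A relation (\ref{gp}) with $t=3$ has the terms
\begin{equation}\label{three}
[Sij][Skl],\qquad [Sik][Sjl],\qquad [Sil][Sjk],
\end{equation}
where $|S|=n-2$ and $Sij=S\cup\{i,j\}$. A monomial method has essentially no other additions.

\begin{lemma}\label{unit}
Let $f_1+f_2+f_3=0$, where the $f_i$ are monomials, not all proportional. Then $f_i=c_i\mu\tau_i^{\gamma}$. Here the $c_i$ are constants, $\mu$ is a product of powers of brackets, $\gamma\ge1$, and $\tau_1,\tau_2,\tau_3$ are the products (\ref{three}) in some order.
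\end{lemma}

\subsection{The second step: lowest forms}

Fix a \emph{level} $r$, $1\le r\le n-1$, and write
$$V=\begin{pmatrix}X&Y\\ Z&B\end{pmatrix},\qquad
V^*=\begin{pmatrix}X&0\\ Z&B\end{pmatrix},$$
where $Z$ lies in the last $r$ rows and in the columns $T$. We denote the brackets of $V^*$ by $[J]^*$ and the columns of $B$ by $b_j$, $j\notin T$. Split $X=(X_1,X_2)$ and $Z=(Z_1,Z_2)$ so that $X_1$ and $Z_2$ are square, and put
$$N=Z_2-Z_1X_1^{-1}X_2,\qquad P=\F(X,Y,Z_1,B).$$
The $r^2$ entries of $N$ are algebraically independent over $P$, and $\F(V)=P(N)$. For a vector $w$ of length $n$ let $w''$ consist of its last $r$ coordinates. Then
\begin{equation}\label{ker}
Xw=0\quad\Longrightarrow\quad Zw=Nw''.
\end{equation}

For a nonzero polynomial $f$ in $V$, let the \emph{order} $\nu(f)$ be the least degree of its terms in the entries of $Z$. Let the \emph{lowest form} $\bar f$ be the sum of the terms of this degree. Both extend to rational functions, and $f\mapsto\bar f$ respects products and quotients. For any set $J$ of columns put $d(J)=|J\setminus T|$.

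\begin{lemma}\label{low}
Let $|J|=n$ and $d=d(J)$. Then $\nu([J])=\max(r-d,0)$. If $d\ge r$, then $\overline{[J]}\in P$. If $d\le r$, then
$$\overline{[J]}=[J]^*=c_J\det(U_JNW_J),$$
where $c_J\in P$, and $U_J$, $W_J$ are matrices over $P$ of sizes $(r-d)\times r$ and $r\times(r-d)$.
\end{lemma}

In particular the entries of $A$ have their lowest forms in $P$, because their brackets and $[O]$ have $d\ge n-1$. The lowest form of $\delta^n$ is $\det N$ times a nonzero element of $P$.

\subsection{The third step: cancellations}

A nonzero sum $z=\sum x_i$ \emph{cancels at level $r$} if $\nu(z)>\min\nu(x_i)$. If it does not cancel, then $\bar z$ is a sum of some of the $\bar x_i$.

\begin{lemma}\label{canc}
{\rm(a)} An addition $z=x_1+x_2$ of monomials with a monomial result cancels at no more than one level. At that level $\bar z\in P(\bar x_1,\ell(N))$ for a linear form $\ell$ with coefficients in $P$.

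{\rm(b)} A summation of a relation with $t$ terms cancels at no more than $t-2$ levels. At each of them its result has $\bar z=\ell(N)$. Here $\ell$ is a linear form with coefficients in the field $E$ generated over $P$ by the lowest forms of the summands.
\end{lemma}

\subsection{The fourth step: the number of linear forms}

\begin{lemma}\label{forms}
{\rm(a)} Let $f$ be the product of a nonzero power of $\det N$ and of powers of nonzero polynomials in $P[N]$ of degree less than $r$. If $f$ is algebraic over $P(\ell_1(N),\dots,\ell_q(N))$, where the $\ell_i$ are linear forms over $P$, then $q\ge r^2$.

{\rm(b)} Let $E_0=P$ and $E_i=E_{i-1}(\ell_i(N))$, where $\ell_i$ is a linear form with coefficients in $E_{i-1}$. If $\det N\in E_q$, then $q\ge r(r+1)/2$.
\end{lemma}

\subsection{Arbitrary identities}

For Theorem~\ref{t3} we replace the first and the third steps by the fact that a short identity connects only minors that lie close together. For a family $\mathcal C$ of sets of columns, $\cap\mathcal C$ denotes the set of their common columns.

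\begin{lemma}\label{local}
Let $\F$ have characteristic zero, and let the brackets $[J]$, $J\in\mathcal C$, form a minimal algebraically dependent set. Then $|\cap\mathcal C|\ge n+2-|\mathcal C|$.
\end{lemma}

\section{The Proofs of the Main Lemmas}

We shall use the Frobenius--K\"onig theorem. It says that a square matrix of order $n$, whose entries are zeros and distinct indeterminates, is singular if and only if it has a zero submatrix of size $s\times u$ with $s+u>n$.

\subsection{Proof of Lemma~\ref{unit}}

The brackets are distinct irreducible polynomials. Divide the equation by the product $\mu$ in which each bracket has the least of its three exponents. The $f_i$ become polynomials, and by the equation no bracket divides two of them. Each $f_i$ is homogeneous in each column of $V$. Their degrees in a column are equal, since a term whose degree differed from both others could not cancel. So none of them is constant. Let $\mathcal A_i$ be the family of the sets $J$ such that $[J]$ divides $f_i$. These three families are nonempty and disjoint.

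Take $J\in\mathcal A_1$ and $J'\in\mathcal A_2$. A specialization of $V$ that annuls $[J]$ and $[J']$ annuls $f_3$, and hence a bracket from $\mathcal A_3$.

Suppose that $|J\cap J'|\le n-2$. Put zeros into the first row in the columns $J$, and into the second row in the columns $J'$. By the Frobenius--K\"onig theorem only $[J]$ and $[J']$ vanish, which is impossible. So any two sets from different families are \emph{adjacent}, that is, they have $n-1$ common columns.

Next put zeros into the first two rows in the columns $J\cap J'$. This annuls exactly the brackets that contain $J\cap J'$. Zeros in the first row in the columns $J\cup J'$ annul exactly the brackets contained in $J\cup J'$. Hence $\mathcal A_3$ has a member of each of these two kinds, different from $J$ and $J'$. In suitable notation
$$J=Sij,\qquad J'=Sik,\qquad Sil,\ Sjk\in\mathcal A_3 .$$

The only sets adjacent to both $Sil$ and $Sjk$ are $Sij$, $Sik$, $Sjl$, $Skl$. So $\mathcal A_1$ and $\mathcal A_2$ lie among these four. We have found two nonadjacent members of $\mathcal A_3$, and by symmetry the other two families also have such pairs. Therefore
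$$\mathcal A_1=\{Sij,Skl\},\qquad \mathcal A_2=\{Sik,Sjl\}.$$
The members of $\mathcal A_3$ are adjacent to $Sij$ and $Skl$ and are not in $\mathcal A_2$, so $\mathcal A_3=\{Sil,Sjk\}$. Finally, comparison of the degrees in the columns $i,j,k,l$ shows that all six exponents are equal. \qed

\subsection{Proof of Lemma~\ref{low}}

Let $d\ge r$. The substitution $Z=0$ puts into $V_J$ a zero block of size $r\times(n-d)$, so the bracket remains nonzero. Hence its order is $0$ and its lowest form lies in $P$.

Let $d\le r$. In a term of $[J]$ the last $r$ rows use at most $d$ columns outside $T$. So the term has at least $r-d$ factors from $Z$, and it has exactly $r-d$ if and only if it has no factor from $Y$. The sum of such terms is $[J]^*$. It remains to compute $[J]^*$ and to see that it is not zero.

The vectors $w\in P^n$ with support in $J\cap T$ and with $Xw=0$ form a space of dimension $r-d$. Take a basis of it, and let the corresponding vectors $w''$ be the columns of $W_J$. They are independent, because $w''$ determines $w$. By (\ref{ker}), column operations over $P$ bring $V^*_J$ to the form
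$$\begin{pmatrix}X'&0&0\\ *&NW_J&B_{J\setminus T}\end{pmatrix},$$
where $X'$ is invertible over $P$. The block $B_{J\setminus T}$ has rank $d$. We eliminate it by row operations over $P$ and get $[J]^*=c_J\det(U_JNW_J)$, with $c_J\ne0$ and $U_J$ of rank $r-d$. This polynomial is not zero, since the map $N\mapsto U_JNW_J$ is surjective. \qed

\subsection{Proof of Lemma~\ref{canc}}

(a) Proportional monomials have equal orders, so we may apply Lemma~\ref{unit}. Unless exactly two of the columns $i,j,k,l$ lie in $T$, the three products (\ref{three}) have the same unordered pair of values of $d$. Then they have the same order at every level.

Let exactly two of these columns lie in $T$, and put $\rho=d(S)+1$. One product has the values $\rho-1,\rho+1$, and the other two have the values $\rho,\rho$. By Lemma~\ref{low} their orders are equal unless $r=\rho$. For $r=\rho$ the first product has order $1$, and its lowest form is a linear form $\ell(N)$ over $P$. The other two have order $0$, and their lowest forms lie in $P$. If the addition cancels, then $z$ corresponds to the first product. So $\bar z=c\,\bar x_1\ell(N)^\gamma$ with $c\in P$.

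(b) Let $\mu$ be the common factor of the terms, and put $\kappa=d(K)$, $\lambda=d(L)$. A term of (\ref{gp}) with $j\in T$ has the values $\kappa,\lambda$ of $d$. A term with $j\notin T$ has the values $\kappa+1,\lambda-1$. By Lemma~\ref{low} the order of the first kind minus the order of the second kind is
$$1\ \text{ if }\kappa<r<\lambda,\qquad -1\ \text{ if }\lambda\le r\le\kappa,\qquad 0\ \text{ otherwise.}$$

A cancellation requires terms of both kinds. Then $1\le d(L\setminus K)\le t-1$. Also $0\le d(K\setminus L)\le t-2$, since $|K\setminus L|=t-2$. As $\lambda-\kappa=d(L\setminus K)-d(K\setminus L)$, the number of levels with a nonzero difference is at most $|\lambda-\kappa-1|\le t-2$.

Suppose that the summation cancels. Its result is then a term of the kind with the greater order, say with $j=j_0$. All terms of the other kind are summands.

\emph{The case $\kappa<r<\lambda$.} Here $j_0\in T$. For all terms $\overline{[L-j]}\in P$ and $\overline{[K+j]}=[K+j]^*$. Let $y$ be the row vector with $yv=\det(V_K^*,v)$ for every column $v$. For $j\in L\setminus T$ the product $y''b_j$ is $\pm[K+j]^*$ if $j\notin K$, and it is zero if $j\in K$. In both cases $\bar\mu y''b_j\in E$. These $\lambda>r$ columns $b_j$ span $P^r$, so all coordinates of $\bar\mu y''$ lie in $E$.

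The set $K\cap T$ has $n-1-\kappa\ge n-r$ elements. Hence there is $w\in P^n$ with support in $(K\cap T)+j_0$ such that $w_{j_0}=1$ and $Xw=0$. The vector $y$ annuls the columns $K$ of $V^*$, so (\ref{ker}) gives
$$\pm[K+j_0]^*=y\begin{pmatrix}X\\ Z\end{pmatrix}w=y''Nw''.$$
Thus $\bar z=c\,(\bar\mu y'')Nw''$ with $c\in P$, as required.

\emph{The case $\lambda\le r\le\kappa$.} Here $j_0\notin T$. For all terms $\overline{[K+j]}\in P$ and $\overline{[L-j]}=[L-j]^*$. By Cramer's rule the columns of $V^*$ satisfy a linear relation with the coefficients $w_j=\pm[L-j]^*$ for $j\in L$ and $w_j=0$ for $j\notin L$. Put $w=(w_j)_{j\in T}$. By (\ref{ker}) this relation reads
$$Xw=0,\qquad Nw''+\sum_{j\in L\setminus T}w_jb_j=0 .$$

The summands give $\bar\mu w_j\in E$ for $j\in T\setminus K$. There remain $n-1-\kappa<n-r$ coordinates of $w$, and the corresponding columns of $X$ are independent. So the first equation puts all coordinates of $\bar\mu w$ into $E$.

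The $\lambda\le r$ columns $b_j$ in the second equation are independent. Hence $w_{j_0}=uNw''$ for a row vector $u$ over $P$. Thus $\bar z=c\,uN(\bar\mu w'')$ with $c\in P$. \qed

\subsection{Proof of Lemma~\ref{forms}}

(a) The field $P(N)$ is purely transcendental over the field generated over $P$ by the forms, so $f$ lies in the latter. If $q<r^2$, there is a nonzero matrix $H$ over $P$ with all $\ell_i(H)=0$. Then $f(N+sH)=f(N)$ for a new indeterminate $s$.

Compare the factorizations of the two sides over $P(s)$. Their only irreducible factors of degree $r$ are $\det(N+sH)$ and $\det N$. So these two polynomials are proportional. They have the same terms of degree $r$ in $N$, and therefore they are equal. The coefficient of $s$ now gives a nontrivial linear relation over $P$ between the cofactors of $N$. But the cofactors are linearly independent.

(b) Let $\mathcal H$ be the space of the matrices $H$ over $P(N)$ with all $\ell_i(H)=0$. Its dimension is at least $r^2-q$. For $H\in\mathcal H$ the substitution $N\mapsto N+sH$ defines an embedding of $P(N)$ into $P(N)(s)$, because at $s=0$ it is the identity. If it fixes $E_{i-1}$, then it fixes the coefficients of $\ell_i$ and sends $\ell_i(N)$ to $\ell_i(N)+s\ell_i(H)=\ell_i(N)$. By induction it fixes $E_q$.

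Hence $\det(I_r+sN^{-1}H)=1$, and $N^{-1}H$ is nilpotent for every $H\in\mathcal H$. By Gerstenhaber's theorem \cite{ger}, a linear space of nilpotent $r\times r$ matrices over an infinite field has dimension at most $r(r-1)/2$. So $r^2-q\le r(r-1)/2$. \qed

\subsection{Proof of Lemma~\ref{local}}

For $j\in J$ let $y_{J,j}$ be the gradient of $[J]$ with respect to the column $j$. This vector of cofactors annuls the columns $J-j$. Let $\mathcal D$ be a family of sets containing $j$. We first show that the vectors $y_{J,j}$, $J\in\mathcal D$, are independent over $\F(V)$ if and only if
\begin{equation}\label{hall}
|\cap\mathcal D'|\le n+1-|\mathcal D'|\quad
\text{for every nonempty }\mathcal D'\subseteq\mathcal D .
\end{equation}

The vectors from $\mathcal D'$ annul $|\cap\mathcal D'|-1$ independent columns, so (\ref{hall}) is necessary. Conversely, let (\ref{hall}) hold for $\mathcal D=\{J_1,\dots,J_t\}$. Then $t\le n$. For each $i\le t$ put zeros into the row $i$ in the columns $J_i-j$. The vector $y_{J_i,j}$ becomes the $i$-th unit vector multiplied by a minor of order $n-1$, which omits the row $i$. If this minor vanished, it would contain a zero block of size $s\times u$ with $s+u\ge n$. The $s$ sets corresponding to the rows of the block, together with $J_i$, would then have at least $u+1\ge n+1-s$ common columns. This contradicts (\ref{hall}). So the vectors are independent after the specialization, and hence before it.

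Call $\mathcal D\subseteq\mathcal C$ a \emph{link} if, for some $j\in\cap\mathcal D$, its vectors $y_{J,j}$ form a minimal dependent set. For a link the inequality in (\ref{hall}) fails at $\mathcal D$ and holds at each nonempty proper subfamily $\mathcal D'$. Therefore
\begin{equation}\label{loss}
|\cap\mathcal D'|-|\cap\mathcal D|\le|\mathcal D\setminus\mathcal D'|-1 .
\end{equation}

In characteristic zero, polynomials are algebraically dependent exactly when their gradients are linearly dependent. So there is a relation $\sum_{J\in\mathcal C}c_J\nabla[J]=0$ in which no nonempty proper subsum is zero.

Let $\mathcal Q$ be a nonempty proper subfamily of $\mathcal C$. We claim that some link meets both $\mathcal Q$ and $\mathcal C\setminus\mathcal Q$. Indeed, for every $j$ the relation $\sum_{J\ni j}c_Jy_{J,j}=0$ is a linear combination of relations supported on links. If no link met both parts, the subsum over $\mathcal Q$ would be zero for every $j$, which is impossible.

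Now start from a family $\mathcal Q$ with one member and adjoin such links $\mathcal D$ until $\mathcal Q=\mathcal C$. By (\ref{loss}) with $\mathcal D'=\mathcal D\cap\mathcal Q$, each enlargement removes at most $|\mathcal D\setminus\mathcal Q|-1$ columns from $\cap\mathcal Q$. There is at least one enlargement, so at most $|\mathcal C|-2$ of the initial $n$ columns are removed. \qed

\section{Evaluation of the Number of Operations}

We may discard the operations that have a zero operand or a zero result.

\subsection{Monomial methods}

\begin{proof}[Proof of Theorem~\ref{t1}]
Fix a level $r$, and let $q_r$ additions cancel at this level. Lemma~\ref{canc}(a) gives a linear form for each of them. Let $E$ be the field generated over $P$ by these $q_r$ forms.

The lowest forms of the inputs lie in $P$. A multiplication, a division or an addition that does not cancel keeps the lowest forms in $E$. So does an addition that cancels, by the choice of $E$. Hence the lowest form of the output lies in $E$.

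The only bracket with $d=0$ is $[T]$. So by Lemma~\ref{low} the lowest form of the output satisfies the hypothesis of Lemma~\ref{forms}(a), and $q_r\ge r^2$. No addition cancels at two levels. Thus the number of additions is at least
$$\sum_{r=1}^{n-1}q_r\ge\sigma(n).$$

Let $a_{ij}^{k+1}$ be the minor obtained by bordering $\delta^k$ with the row $i$ and the column $j$. The method of Bareiss uses the identities
$$\delta^{k-1}a_{ij}^{k+1}=\delta^ka_{ij}^k-a_{ik}^ka_{kj}^k,
\qquad 1\le k<i,j\le n .$$
It is a monomial method with $\sum_k(n-k)^2=\sigma(n)$ additions.
\end{proof}

Dodgson's method makes the same number of additions. So does Gaussian elimination, which computes the quotients $a_{ij}^{k+1}/\delta^k$.

\subsection{Pl\"ucker methods}

\begin{proof}[Proof of Theorem~\ref{t2}]
Fix $r$ and follow the program, starting with the field $P$. At each addition or summation that cancels, adjoin the linear form given by Lemma~\ref{canc}. The current field then contains the lowest forms of all results obtained so far, and at the end it contains $\det N$. By Lemma~\ref{forms}(b) the number $q_r$ of cancellations is at least $r(r+1)/2$.

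By Lemma~\ref{canc}, the number of levels at which a step cancels does not exceed the number of additions in that step. So the number of additions is at least
$$\sum_{r=1}^{n-1}q_r\ge\sum_{r=1}^{n-1}\frac{r(r+1)}2=\frac{n^3-n}6 .\qedhere$$
\end{proof}

Let us compare this with the recursive method of \cite{mal97}. Write $\delta^s_{ij}$ for the minor $\delta^s$ with the column $i$ replaced by the column $j$. That method rests on the identities
$$\delta^ka_{ij}^{s+1}=\delta^sa_{ij}^{k+1}-\sum_{p=k+1}^sa_{ip}^{k+1}\delta_{pj}^s,
\qquad
\delta^s\delta_{ij}^l=\delta^l\delta_{ij}^s-\sum_{p=s+1}^l\delta_{ip}^s\delta_{pj}^l .$$
Put $D_k=\{1,\dots,k\}\cup\{m+k+1,\dots,m+n\}$, so that $\delta^k=[D_k]/[O]$. The first identity is (\ref{gp}) for $K=D_k-(m+i)$, $L=D_s+j$. The second is (\ref{gp}) for $K=D_s-i$, $L=D_l+j$.

So with the classical matrix multiplication the recursive method is a Pl\"ucker method, for every choice of the partitions. For $m=n+1$, $n$ a power of $2$ and equal partitions, it makes $(2n^3+3n^2-5n)/6$ additions \cite{mal97}. By Theorem~\ref{t2} no Pl\"ucker method for the same minors improves this by a factor greater than $2+o(1)$.

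\subsection{Condensations of bounded width}

\begin{proof}[Proof of Theorem~\ref{t3}]
We may assume that $h\le n$ and that no step repeats a known minor. Fix $r$. Let $E$ be generated over $P$ by the entries of the matrices $U_JNW_J$, taken for the computed minors $\pm[J]/[O]$ with $r-h<d(J)<r$. We show by induction that $\overline{[J]}$ is algebraic over $E$ for every known minor. If $d(J)>r-h$, this follows from Lemma~\ref{low}. That case includes $[O]$ and the brackets of the entries.

Let $d(J)\le r-h$. The bracket $[J]$ is algebraic over the field generated by $[O]$ and at most $h$ known brackets. So $J$ belongs to a minimal dependent family $\mathcal C$ with $|\mathcal C|\le h+2$, whose other members are known. Put $S=\cap\mathcal C$ and $e=n-|S|$. Lemma~\ref{local} gives $e\le h$, and hence $d(S)+e\le r$. Therefore $d(J')\le r$ and $\overline{[J']}=[J']^*$ for all $J'\in\mathcal C$.

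We claim that the elements $[J']^*$, $J'\in\mathcal C$, satisfy exactly the same polynomial relations over $\F$ as the brackets $[J']$. In one direction this is clear, since $V^*$ is a specialization of $V$.

For the other direction choose a subspace $\mathcal U\subset\F(V)^n$ of dimension $r$ that contains the columns $S\setminus T$ and $e$ vectors completing the columns $S$ to a basis. By adding combinations of the columns $S$, move every column outside $S$ into $\mathcal U$. Then multiply on the left by a matrix of determinant $1$ that takes $\mathcal U$ to the span of the last $r$ unit vectors. The brackets containing $S$ have not changed, and the upper right block is now zero. So the new matrix is a specialization of $V^*$, which proves the claim.

It follows that $\overline{[J]}$ is algebraic over the lowest forms of the other members of $\mathcal C$. This completes the induction, and so $\det N$ is algebraic over $E$. Lemma~\ref{forms}(a) gives
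$$\sum_{r-h<d(J)<r}(r-d(J))^2\ge r^2,$$
where $J$ runs over the computed minors. Add these inequalities for $r=1,\dots,n-1$. One minor contributes at most $1^2+\dots+(h-1)^2=\sigma(h)$ to the left side. So there are at least $\sigma(n)/\sigma(h)$ steps. This is at least $(n/h)^3$, because $\sigma(n)/n^3$ increases with $n$.
\end{proof}

\section{Example}

Take $n=m=3$ and $r=2$. The order $\nu$ is the order in $\varepsilon$ after $Z$ is replaced by $\varepsilon Z$, and this makes $A$ a perturbation of a matrix of rank one. With numerical values in place of the generators of $P$ we may take
$$A=\begin{pmatrix}1&1&1\\ 1&1+\varepsilon a&1+\varepsilon b\\
1&1+\varepsilon c&1+\varepsilon d\end{pmatrix},\qquad
N=\begin{pmatrix}a&b\\ c&d\end{pmatrix},\qquad \delta^3=\varepsilon^2(ad-bc).$$

\subsection{Dodgson's condensation}

The four connected minors of order two have the lowest forms
$$a,\qquad b-a,\qquad c-a,\qquad a-b-c+d .$$
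Each minor is a difference of two products with the lowest form $1$. So all four subtractions cancel, and they give $r^2=4$ independent linear forms. The fifth subtraction does not cancel at this level:
$$a(a-b-c+d)-(b-a)(c-a)=ad-bc .$$
It is the one that cancels at level $1$. Altogether we have $\sigma(3)=5$ additions.

\subsection{The recursive method}

Let the upper submatrix have two rows. The subtractions that give $\delta^2=\varepsilon a$ and $\delta^2_{23}=\varepsilon b$ cancel. The next one,
$$\delta^1\delta^2_{13}=\delta^2a_{13}-a_{12}\delta^2_{23}=\varepsilon(a-b),$$
does not. The last step is a summation with $t=4$:
$$\delta^3=\delta^2a_{33}-a_{31}\delta^2_{13}-a_{32}\delta^2_{23}
=\varepsilon^2(ad-bc).$$
It cancels and gives a form that is linear in $c,d$, with the known coefficients $-b,a$. So there are only $r(r+1)/2=3$ cancellations. This shows why the count in Theorem~\ref{t2} is smaller than in Theorem~\ref{t1}.

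\section{Conclusion}

Among the determinant methods whose intermediate results are constants times products and quotients of minors, those of Gauss, Dodgson and Bareiss have exactly the least number of additions. Long Grassmann--Pl\"ucker relations, summed term by term, can save at most about one half of them.

In characteristic zero, a condensation with $O(n^{3-\eta})$ steps must have width at least of the order $n^{\eta/3}$. This accounts for both features of the recursive method of \cite{mal97}. By Theorem~\ref{t3} its identities must grow with $n$, and by Theorem~\ref{t2} they must be evaluated otherwise than term by term.

These bounds concern only the three classes defined in the introduction. We do not know whether the constant $1/6$ in Theorem~\ref{t2} can be raised to $1/3$. We also leave open the number of multiplications in a monomial method, and the case of long sums of monomials that are not of the form (\ref{gp}).

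\end{document}
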